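# The Price of Rival Referrals in False-Name-Proof Strategic Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic diffusion, a principal pays players for the efforts of the people they recruit, and a recruit often has several referrers. Shen, Feng, and Lopes (2019) seek mechanisms for such networks that are false-name-proof, individually rational, budget-constrained, monotonic, and subgraph-constrained. We ask how much such mechanisms can pay. We consider nonnegative diffusion rewards that depend only on a player's rooted subgraph and the indegrees of her successors. False-name-proofness and the budget then imply an upper bound given by a shortest-path formula, in which each outside referrer on a cheapest route halves the player's share. The bound is attained exactly, by a mechanism chosen for the subgraph, whenever the subgraph is a tree or its efforts are pairwise distinct. Requiring monotonicity costs more: once a recruit has a single outside referrer, the player's reward stays bounded however large a tree that recruit grows. We also show that the multi-winner contests mechanism is not false-name-proof for any choice of its parameters.

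## Introduction

Referral programs let a principal reach people she does not know, by paying participants for the work of their direct and indirect recruits. On a social network, invitations overlap. If both Alice and Dave invite Bob, they have competing claims on Bob's effort and on the efforts of everyone Bob brings in. From Alice's point of view, Dave is a *rival*.

Rivals complicate the defense against false names. If Bob's effort is divided equally among his referrers, Alice gains by inviting him under two names. Dividing it in proportion to the referrers' own efforts removes this gain. However, it makes Alice's reward depend on Dave's effort, which lies outside her part of the network.

Shen, Feng, and Lopes (2019) formulated the design problem on directed acyclic graphs (DAGs) with divisible efforts. They proposed the *multi-winner contests* (MWC) mechanism, which uses only a player's rooted subgraph and the indegrees in it, and weights each of $k$ referrers by $1/k$. They did not ask how large rewards can be under their requirements.

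False-name-proof rewards on trees were studied by Emek et al. (2011), Drucker and Fleischer (2012), and, with arbitrary efforts, Lv and Moscibroda (2013). Trees have no rivals. On general networks, Zheng et al. (2024) use effort-proportional shares to resist parallel attacks, but their rewards depend on information outside the rooted subgraph. Chen et al. (2022) use dominators to resist false names in diffusion auctions.

The result closest to ours is due to Mazorra and Della Penna (2023, Proposition 3). They show that the best symmetric false-name-proof division of a single prize among $k$ claimants gives each a share $2^{1-k}$. We use their shares and their argument by repeated two-way splits, a form of which appears in Iwasaki et al. (2011). Their result concerns one prize and no network. In a referral network, the prizes are nested, claimants can be successors of one another, and an attacker can forge intermediate players.

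We make three contributions.

1. We bound the diffusion reward of every false-name-proof, budget-constrained, subgraph-constrained mechanism on every DAG (Theorem 1). The bound is the exact optimum for each rooted subgraph that has distinct efforts or is a tree (Theorems 2 and 3). For unit-effort trees of depth at most $h$, a single mechanism pays an $\Omega(1/h)$ fraction of the bound on all of them, and this order is optimal (Theorem 4).
2. With monotonicity added, an arbitrarily large tree behind a recruit who has a rival yields only a bounded reward (Theorem 5). This limitation applies to every mechanism with the five properties of Shen, Feng, and Lopes.
3. We give a profitable two-replica attack on the MWC mechanism (Theorem 6).

## Strategic Diffusion with Rival Referrers

This section fixes the notation and the information available to a mechanism. It then defines attacks and the required properties, following Shen, Feng, and Lopes (2019).

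### Preliminaries

A *network* is a finite DAG $G$ in which each player $v$ has an effort $t_v>0$. We write $t(X)$ for the total effort of a set or graph $X$. If $(w,u)$ is an edge, then $w$ is a *parent* of $u$ and $u$ is a *child* of $w$. If a nonempty path leads from $w$ to $u$, then $u$ is a *successor* of $w$ and $w$ is a *predecessor* of $u$. The *rooted subgraph* $G_v$ is induced by $v$ and its successors.

**Definition 1 (View).** The *view* of $v$ consists of $G_v$, its efforts, and, for each successor $u$, the number $o(u)$ of parents of $u$ outside $G_v$. These outside parents are the *rivals* at $u$.

We denote the root of a view by $\rho$. Every view occurs in some network, with any prescribed number of parents of the root, since rivals and parents can be supplied as new source nodes. In a *tree view*, every node but the root has exactly one parent inside the view. Rivals are allowed in a tree view.

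### Reward Mechanisms

A player receives a task reward $\mu t_v$ and a nonnegative diffusion reward.

**Definition 2 (Subgraph Constraint).** A mechanism is *subgraph-constrained* if it pays $\pi(v)=\mu t_v+f(H)$, where $H$ is the view of $v$ and $f\ge 0$ is invariant under isomorphism.

All mechanisms below have this form, and we identify them with $f$. Knowing the rival counts is the same as knowing the successors' indegrees, which the MWC mechanism uses. Mechanisms that ignore these counts are a special case.

### False-Name Attacks

**Definition 3 (False-Name Attack).** An *attack* at $v$ replaces $v$ by a set $R$ of at least two replicas with positive efforts summing to $t_v$. The new graph must be acyclic, and contracting $R$ to one node must give back $G$. An attack is *elementary* if it has two replicas and each has a child.

Shen, Feng, and Lopes require every replica to have a child. Our results do not depend on this restriction: the upper bounds use only elementary attacks, and the constructions resist all attacks. Their definition also asks that every replica be a successor of another replica. No finite DAG satisfies this clause, and the attacks they analyze violate it, so we omit it.

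### Solution Concepts

Attacks leave the total task reward unchanged, so the properties can be stated for $f$. Fix $\phi>0$.

**Definition 4 (False-Name-Proofness).** In every attack, the replicas' diffusion rewards sum to at most the attacker's original diffusion reward.

**Definition 5 (Budget Constraint).** In every network $G$, the diffusion rewards sum to at most $\phi\, t(G)$.

**Definition 6 (Monotonicity).** Let $x$ be a successor of $v$, and let $y$ be a successor of $x$. Adding a new sink whose only parent is $x$ gives $v$ at least as much as adding a sink of the same effort whose only parent is $y$.

We call $f$ *feasible* if it is false-name-proof and budget-constrained.

Individual rationality asks for a positive diffusion reward and positive utility for each player with a referral. The first implies the second when the unit cost of effort is at most $\mu$, as Shen, Feng, and Lopes assume in their proof. This property costs arbitrarily little. Let
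$$g(H)=\phi\, t_\rho\,\frac{t(H)}{1+t(H)},$$
a rule in the spirit of the contribution-deterministic mechanisms of Lv and Moscibroda (2013). It is positive, budget-constrained and monotonic. It is false-name-proof because no replica's view has more effort than the attacker's. Hence, for feasible $f$ and $0<\varepsilon<1$, the mechanism $(1-\varepsilon)f+\varepsilon g$ is feasible and individually rational, and it is monotonic if $f$ is.

Our constructions may pay a diffusion reward to a sink. If those payments are set to zero, they still resist every attack in which all replicas have children.

## The Largest Diffusion Reward

This section gives the upper bound, the mechanisms that attain it, and the further cost of monotonicity. All proofs are in the Appendix.

### Diluted Effort

Consider walks that start at the root of a view $H$ and may use edges in either direction. Crossing an edge $(w,u)$ forward costs $o(u)$, and crossing it backward is free. Let $\tau(u)$ be the least cost of a walk to $u$. The *diluted effort* of $H$ is
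$$\Phi(H)=\sum_{u\in H}t_u\,2^{-\tau(u)}.$$
In a tree view, $\tau(u)$ is the sum of the rival counts on the path from the root to $u$.

A rival may be a replica of the player herself, and so may an intermediate recruit. Alternating between these two possibilities gives the following bound.

**Theorem 1 (Upper Bound).** *If $f$ is budget-constrained and no elementary attack is profitable, then $f(H)\le\phi\,\Phi(H)$ for every view $H$.*

### Mechanisms That Attain the Bound

Two distinct nodes are *twins* if their rooted subgraphs are isomorphic as graphs with efforts, ignoring rival counts. A view with pairwise distinct efforts has no twins. For a view without twins, we show that no sequence of attacks can reuse a node in the role of $u$ in more than $2^{\tau(u)}$ copies of the view. This yields a matching mechanism.

**Theorem 2 (Tightness without Twins).** *For every view $H$ without twins, there is a feasible $f$ with $f(H)=\phi\,\Phi(H)$.*

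That mechanism is an extremal example, and we do not claim that it is efficient. For tree views there is an explicit one. Think of effort as mass that travels toward predecessors under the following *routing rule*. Mass leaving a node with $d\ge1$ parents moves to each parent with probability $2^{1-d}$, and is otherwise lost. Mass leaving a source is lost. The rule is well defined because $d\,2^{1-d}\le1$.

The *threshold mechanism* has a parameter $L$. Each player $u$ starts with mass $t_u$. The mass is routed until it is at a node $x$ with $t(G_x)\ge L$, possibly $u$ itself, where it stops. Each player receives $\phi$ times the expected mass that stops at her.

**Theorem 3 (Tightness on Trees).** *For every $L>0$, the threshold mechanism is feasible and computable in polynomial time. It pays $\phi\,\Phi(H)$ on every tree view $H$ with $t(H)=L$.*

No mechanism attains the bound on all views at once, but one mechanism can come close on all shallow unit-effort trees. The *clock mechanism* has an integer parameter $h\ge1$. It regards each player $u$ as a vertical segment of length $t_u$, filled with mass of density one. Each particle travels upward. At the top of a segment it follows the routing rule to the bottom of a parent's segment. It stops after an independent, exponentially distributed distance with mean $h$. Each player receives $\phi$ times the expected mass that stops in her segment. This is a continuous form of Lv and Moscibroda's idea of treating a large contributor as a chain.

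**Theorem 4 (Simultaneous Guarantee).** *The clock mechanism is feasible. It pays at least $\phi\,\Phi(H)/(2eh)$ on every tree view $H$ with unit efforts and depth at most $h$. No budget-constrained mechanism pays more than $2\phi\,\Phi(H)/(h+2)$ on all these views.*

### The Cost of Monotonicity

Theorems 2–4 do not require monotonicity. On a DAG, that property compares positions that are shared with very different numbers of players, which makes it demanding.

A non-root node is *contested* if it or one of its non-root predecessors in the view has a rival. It is *pendant* if it and all its successors have indegree one in the network. Let $Z(H)$ be the set of contested pendant nodes. Let $U(H)$ consist of the root and the uncontested nodes, which are the nodes that can be reached from outside only through the root.

**Theorem 5 (Monotonicity).** *Let $H$ be any view.*

*(a) If $f$ is monotonic and budget-constrained, and no elementary attack is profitable, then $f(H)\le\phi\,\big(t(H)-t(Z(H))\big)$.*

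*(b) There is a monotonic feasible $f$ with $f(H)=\phi\,t(U(H))$.*

The two parts give a dichotomy. Attach a pendant tree of total effort $s$ to a node $w$ of a fixed view $H$. If $w$ is uncontested, some monotonic feasible mechanism pays the root at least $\phi s$. If $w$ is contested, every such mechanism pays her at most $\phi\,t(H)$, whatever the value of $s$.

### The MWC Mechanism

The MWC mechanism has parameters $0<\lambda<1$, $\eta\ge\lambda/2$ and $0<\sigma\le1$. When the network is a path, it gives each player $v$ the credits
$$b_v=\eta t_v^2+t_v\sum_{u\in G_v\setminus\{v\}}\lambda^{\mathrm{dist}(v,u)}t_u .$$
A player $v$ who has a parent then receives the diffusion reward
$$\frac{b_v^\sigma}{\sum_{u\in G_v}b_u^\sigma}\cdot\phi\, t(G_v\setminus\{v\}).$$
An attacker can enlarge the prize by moving some of her effort into a replica below her. This contradicts Theorem 1 of Shen, Feng, and Lopes (2019) for the chain attacks considered there.

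**Theorem 6 (A Profitable Attack).** *For every choice of parameters, the MWC mechanism admits a profitable elementary attack.*

## Examples

**Regular trees.** Consider a unit-effort tree view of depth $h$ in which each node above the last level has $D$ children and each recruit has $k$ referrers. By Theorems 1 and 3, the largest feasible reward is
$$\phi\sum_{i=0}^{h}\left(D/2^{k-1}\right)^i .$$
This is unbounded in $h$ exactly when $D\ge2^{k-1}$. If false-name-proofness is dropped, the threshold mechanism with routing probabilities $1/d$ stays within budget and pays $\phi\sum_{i=0}^h(D/k)^i$. The table shows both values, in units of $\phi$, for $D=20$ and $h=3$.

| Referrers per recruit | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Equal shares | 8421 | 1111 | 85 | 15 |
| Best false-name-proof reward | 8421 | 1111 | 5.77 | 1.04 |

**Backward steps matter.** Take the edges $(\rho,a)$, $(a,b)$ and $(\rho,b)$, with $o(a)=100$ and $o(b)=0$. The walk $\rho,b,a$ is free, so $\tau(a)=0$. The view has no twins. By Theorem 2, the root can be paid in full for $a$, despite a hundred rivals.

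**Twins matter.** Take five unit-effort players with edges $(r_i,y)$, $(y,x_i)$ and $(r_i,x_i)$ for $i=1,2$. The views of $r_1$ and $r_2$ are isomorphic and have $\Phi=7/2$, but the budget limits each reward to $5\phi/2$. So Theorem 2 does not extend to all views.

**One rival.** Suppose Alice's only child is Bob, who has one other referrer and a pendant tree of effort $s$. The largest feasible reward for Alice is $\phi\,(t_A+(t_B+s)/2)$. With monotonicity, it is at most $\phi\,(t_A+t_B)$.

## Conclusion

We have determined the largest diffusion reward that a false-name-proof, budget-constrained, subgraph-constrained mechanism can pay on any view that is a tree or has no twins. Rivals dilute the reward exponentially. If monotonicity is also required, one rival is enough to cap the reward from an arbitrarily large pendant tree.

Two cases remain open. For views with twins that are not trees, our upper bound holds but can be strict. For monotonic mechanisms, the bounds of Theorem 5 differ by the effort of the contested nodes that are not pendant.

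## Appendix

### Proof of Theorem 1

We use two operations on a view $K$. Call a sink *private* if the root is its only parent and it has no rivals.

*Absorption.* Let $x$ be a non-sink whose only parent in $K$ is $\rho$. Form $K'$ by contracting the edge $(\rho,x)$, adding the two efforts, and keeping the other rival counts. Then $f(K')\ge f(K)$. To see this, take a player with view $K'$ and $o(x)$ parents. She splits into $\rho$ and $x$, with their efforts and out-edges as in $K$, and her parents point to both replicas. The attack is elementary, the replica $\rho$ has view $K$, and the other replica's reward is nonnegative.

*Doubling.* Suppose the root has a child, and each of its children is a private sink or has a rival. Form $K'$ by doubling the root's effort, duplicating each private sink, and removing one rival from every other child of the root. Then $f(K')\ge2f(K)$. Indeed, a player with view $K'$ can split into two nonadjacent replicas of equal effort. Each takes one copy of each duplicated sink, and both take all the other children. Each replica restores the missing rival for the other, so both have view $K$. This attack is also elementary.

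For a non-root node $y$ of $H$, let $a(y)$ be the least value of $\tau$ among its parents in $H$. By the definition of $\tau$,

- $\tau(x)\le\tau(y)$ for every edge $(x,y)$;
- $\tau(y)\le a(y)+o(y)$, with equality if $y$ is a sink, since a walk can enter a sink only forward.

Let $J=\max_u\tau(u)$. Starting from $H$, perform rounds $j=0,\dots,J$. In round $j$, absorb in topological order all non-root, non-sink nodes with $\tau=j$. Then, if $j<J$, double.

We claim that at the start of round $j$, the view consists of the root, some private sinks, and the non-root nodes $y$ of $H$ with $\tau(y)\ge j$. Moreover, each such $y$ has $o(y)-\max\{0,j-a(y)\}$ rivals, and its parents in the view are its parents in $H$, with the absorbed ones replaced by the root.

This holds for $j=0$. Suppose it holds for $j$. When a node is due to be absorbed, its non-root parents have already been absorbed, so absorption applies. After the absorptions, each sink $y$ with $\tau(y)=j$ has the root as its only parent and has $a(y)+o(y)-j=0$ rivals. It is therefore private. A node $y$ with $\tau(y)>j$ is a child of the root exactly when $a(y)\le j$. In that case it has
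$$a(y)+o(y)-j\ge\tau(y)-j\ge1$$
rivals. So doubling applies if $j<J$, and it establishes the claim for $j+1$.

After round $J$, the view $K^*$ consists of a root and private sinks. The effort of each $u\in H$ has been doubled $J-\tau(u)$ times, so $t(K^*)=2^J\Phi(H)$. Since $K^*$ has no rivals, it is itself a network. The budget constraint gives
$$2^Jf(H)\le f(K^*)\le\phi\,2^J\Phi(H).\qquad\blacksquare$$

### Proof of Theorem 2

A *derivation* from a view $K$ is a finite rooted tree whose vertices, called *stages*, are labeled by views as follows.

- The top stage has view $K$.
- Each internal stage comes with an attack, in some network, by a player with that stage's view. The stages directly below it correspond to some of the replicas, at most one stage per replica, and carry those replicas' views.
- Each leaf has a view isomorphic to $H$.

Let $n(K)$ be the supremum of the number of leaves over all derivations from $K$, or $0$ if there is none.

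**Lemma 1.** *A derivation from a single node of effort $T$ has at most $T/\Phi(H)$ leaves.*

We first deduce the theorem. Every network $G$ with at least two nodes results from one attack by an isolated player of effort $t(G)$. Derivations from the views in $G$ can be attached below this attack. By Lemma 1, the values of $n$ over the players of any network $G$ therefore sum to at most $t(G)/\Phi(H)$. In particular, $n$ is finite, and $f=\phi\,\Phi(H)\,n$ is budget-constrained.

Attaching derivations below an arbitrary attack shows that the attacker's value of $n$ is at least the sum of her replicas' values. So $f$ is false-name-proof. Finally, $n(H)\ge1$, and Theorem 1 gives $f(H)=\phi\,\Phi(H)$.

*Proof of Lemma 1.* A derivation with one stage is trivial, so fix one with more. Give every replica in it a new name. Each view below the top consists of replicas from the preceding attack and non-root nodes of the preceding view.

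**Step 1: types.** An attack replaces only the root. Hence a replica has the same rooted subgraph in every stage that contains it. Call the replica *heavy* if its rooted subgraph at creation has effort at least $t(H)$, and *light* otherwise.

The total effort of a view never increases down the derivation. So every replica that is the root of a stage is heavy. Every non-root node of a leaf is light.

Since $H$ has no twins, a light node corresponds to the same node of $H$ in every leaf that contains it. Call this node its *type*. The root of a leaf has type $\rho$ and lies in no other leaf. For a node $x$ that occurs in a leaf, let $N(x)$ be the number of leaves containing it.

Attacks preserve effort, so the replicas that are not roots of internal stages have total effort $T$. They include all nodes that occur in leaves. Summing $\Phi$ over the leaves gives
$$(\text{number of leaves})\cdot\Phi(H)=\sum_xN(x)\,t_x\,2^{-\tau(\mathrm{type}(x))}.$$
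Let $M(u)$ be the largest $N(x)$ among nodes of type $u$. It suffices to prove $M(u)\le2^{\tau(u)}$. We have $M(\rho)=1$. By following a cheapest walk to $u$, it is enough to show that every edge $(w,u)$ of $H$ satisfies
$$M(w)\le M(u)\le2^{o(u)}M(w).\tag{1}$$

The left inequality is trivial if $w=\rho$. Otherwise, a node of type $w$ has a child of type $u$, and this child lies in every leaf that contains the node.

For the right inequality, fix a node $x$ of type $u$. Let $A$ be the set of nodes of type $w$ that share a leaf with $x$. All of them are parents of $x$, and $N(x)\le|A|\,M(w)$. It remains to prove $|A|\le2^{o(u)}$.

**Step 2: a counter.** Call a replica *marked* if it is heavy or belongs to $A$. Let $s_0$ be the stage whose attack creates $x$, and put $c(s_0)=0$. For a stage $s$ containing $x$, let $c(s)$ be the number of rivals at $x$ plus the number of marked non-root parents of $x$ in the view of $s$. At a leaf containing $x$,
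$$c=o(u)\ \text{ if }w=\rho,\qquad c=o(u)+1\ \text{ otherwise.}\tag{2}$$

Suppose that $s'$ lies directly below $s$, contains $x$, and has root $r$. Suppose the attack at $s$ creates $m$ marked parents of $x$ other than $r$. Then
$$c(s')\ge c(s)+m.\tag{3}$$
Indeed, rivals remain rivals. Every other parent counted on the right is either a marked non-root node of the new view or a new rival.

**Step 3: counting $A$.** Let $s$ be $s_0$ or a stage below it. Let $A_s$ consist of the members of $A$ created by attacks at or below $s$, together with the root of $s$ if that root is in $A$. The latter happens only if $s$ is a leaf and $w=\rho$. No node created before $x$ is a parent of $x$, so $A_{s_0}=A$. If $s\ne s_0$ does not contain $x$, then $A_s$ is empty.

For $s_0$ and all stages containing $x$, we prove by induction from the leaves upward that
$$|A_s|\le2^{o(u)-c(s)}.\tag{4}$$

At a leaf, either $A_s$ is empty, or $w=\rho$ and $|A_s|=1$. So (4) follows from (2).

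Let $s$ be internal. For each replica $r$ of its attack, put $B_r=A_{s_r}$ if $r$ is the root of a stage $s_r$, and $B_r=\{r\}\cap A$ otherwise. These sets cover $A_s$. Call $r$ *active* if $B_r\ne\emptyset$. Let $j$ be the number of active replicas, and assume $j\ge1$, since otherwise (4) is trivial.

Every active replica is marked. It is also a parent of $x$. This is clear if it is in $A$. Otherwise, further attacks turn it into a parent of $x$, and an attack can give a replica an existing child only if the attacker had that child.

Put $\beta=2^{o(u)-c(s)-j+1}$. We claim that $|B_r|\le\beta$ for every active $r$.

- Suppose some active replica is the root of a stage. For each such $r$, (3) gives $c(s_r)\ge c(s)+j-1$. By induction, $1\le|B_r|\le\beta$. Every other active replica then has $|B_r|=1\le\beta$.
- Suppose no active replica is the root of a stage. An active replica then belongs to $A$, so some leaf below $s$ contains $x$. The branch from $s$ to that leaf begins with an inactive replica. By (2) and (3), $o(u)+1\ge c(s)+j$. Hence $|B_r|=1\le\beta$ for every active $r$.

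Therefore $|A_s|\le j\,2^{1-j}\,2^{o(u)-c(s)}\le2^{o(u)-c(s)}$, which proves (4). Taking $s=s_0$ gives $|A|\le2^{o(u)}$. This proves (1) and the lemma. $\blacksquare$

### Proof of Theorem 3

The next lemma serves for both explicit mechanisms.

**Lemma 2.** *Suppose that mass arriving at a successor $x$ of $v$ passes through $x$ with a probability $q_x$ that is unchanged by an attack at $v$. For a successor $u$ of $v$, let $P(u)$ be the probability that mass leaving $u$ reaches $v$. Let $P'(u)$ be the probability that it reaches some replica after the attack. Then $P'(u)\le P(u)$.*

*Proof.* Use induction in topological order. Let $u$ have $d$ parents before the attack. Put $S=\sum_pq_pP(p)$ and $S'=\sum_pq_pP'(p)$, where $p$ ranges over the parents of $u$ that are successors of $v$. By induction, $S'\le S$.

If $v$ is not a parent of $u$, then $P'(u)=2^{1-d}S'\le2^{1-d}S=P(u)$. Otherwise, $j\ge1$ replicas are parents of $u$, and
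$$P'(u)=2^{1-d}\,2^{1-j}(j+S')\le2^{1-d}(1+S)=P(u).\qquad\square$$

For the threshold mechanism, $q_x=1$ if $t(G_x)<L$, and $q_x=0$ otherwise. A player $v$ with $t(G_v)<L$ receives nothing, and neither does any of her replicas. Any other player receives
$$\phi\Big(t_v+\sum_{u\in G_v\setminus\{v\}}t_u\,q_uP(u)\Big).$$
This depends only on her view, and the recursion above computes it in polynomial time. Her replicas collect at most their own mass $t_v$ and the mass that reaches them from her successors. Lemma 2 thus gives false-name-proofness. Each unit of mass stops at most once, which gives the budget constraint.

In a tree view with $t(H)=L$, every non-root node has $q_x=1$ and indegree $o(x)+1$. Hence $P(u)=2^{-\tau(u)}$, and the reward is $\phi\,\Phi(H)$. $\blacksquare$

### Proof of Theorem 4

As before, the reward depends only on the view, and the budget holds because mass stops at most once.

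Consider an attack at $v$. The exponential distribution is memoryless, so Lemma 2 applies with $q_x=e^{-t_x/h}$. A particle that reaches the replicas can travel at most $t_v$ inside them. It stops there with probability at most $1-e^{-t_v/h}$, which is the corresponding probability without the attack.

For the attacker's own mass, stack the replicas' segments in topological order, with predecessors on top. A particle at distance $z$ from the top of the stack travels at most $z$ inside the replicas. They therefore retain at most $\int_0^{t_v}(1-e^{-z/h})\,dz$, which is what $v$ retains without the attack. So the mechanism is false-name-proof.

Now let $H$ be a unit-effort tree view of depth at most $h$. We use $1-e^{-x}\ge x/2$ for $0\le x\le1$. A particle starting in $u\ne\rho$ is at distance at most $h$ from the root's segment, and is routed there with probability $2^{-\tau(u)}$. It stops in that segment with probability at least
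$$2^{-\tau(u)}e^{-1}(1-e^{-1/h})\ge\frac{2^{-\tau(u)}}{2eh}.$$
The root retains at least $1/(4h)\ge1/(2eh)$ of her own mass. Summing gives the guarantee.

For the converse, take a path of $h+1$ unit-effort players. Their views have diluted efforts $1,\dots,h+1$, which sum to $(h+1)(h+2)/2$. The budget is only $\phi(h+1)$. $\blacksquare$

### Proof of Theorem 5

**(a)** Write $Z=Z(H)$. If $Z$ is empty, apply Theorem 1. Otherwise, note that $Z$ is closed under taking successors and that no node of $Z$ has a rival. Let $k=\max_uo(u)\ge1$. Fix an integer $m\ge1$ and $\varepsilon>0$, and build a network $G$ from the following parts.

- There are $m$ disjoint copies of $H-Z$. Their roots $r_1,\dots,r_m$ each have effort $t_\rho+\varepsilon$.
- A hub $x$ of effort $\varepsilon$ is a child of every $r_i$. It is a parent of every copy of each node $c$ with $o(c)\ge1$.
- There are $k-1$ further sources of effort $\varepsilon$. Each copy of such a node $c$ has $o(c)-1$ of them as parents.
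- For each $z\in Z$, there is one sink of effort $t_z$ whose only parent is $x$.

Let $G^i$ be obtained from $G$ by detaching these sinks from $x$ and using them to rebuild $Z$ in the $i$th copy.

In $G^i$, player $r_i$ has an elementary attack with two nonadjacent replicas. One has effort $\varepsilon$ and the single child $x$. The other has effort $t_\rho$ and the remaining children. The view of the second replica is exactly $H$, with the hub serving as a rival. So $r_i$ receives at least $f(H)$ in $G^i$.

Now turn $G^i$ into $G$ by moving the nodes of $Z$ to the hub, one at a time, in reverse topological order. When $z$ is moved, it is a sink with a single parent $y$. Since $z$ is contested in $H$ and has no rival, $y$ is contested in $H$. No predecessor of $z$ has been moved yet, so $y$ is a successor of $x$. Also, $x$ is a successor of $r_i$. By monotonicity, the move does not decrease the reward of $r_i$.

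Hence every $r_i$ receives at least $f(H)$ in the same network $G$. The budget constraint gives
$$m\,f(H)\le\phi\,\Big(m\big(t(H)-t(Z)+\varepsilon\big)+k\varepsilon+t(Z)\Big).$$
Divide by $m$, let $m\to\infty$, and then let $\varepsilon\to0$.

**(b)** Call a player *heavy* if her rooted subgraph has effort at least $t(H)$. In the view of $v$, call a non-root node *blocking* if it is heavy or has a rival. Let $D(v)$ be the set of nodes in the view that are neither blocking nor successors of a blocking node. Pay $\phi\,t(D(v))$ to each heavy player $v$, and nothing to the others. In $H$, only the root is heavy, so she receives $\phi\,t(U(H))$.

*Budget constraint.* We show that $D(v)$ and $D(v')$ are disjoint for distinct heavy players. By acyclicity, we may assume that $v'$ is not a predecessor of $v$. Suppose $u$ lies in both sets. A path from $v'$ to $u$, possibly of length zero, avoids $v$. Its first node in $G_v$ either is the heavy node $v'$ or has a rival. That node is blocking for $v$, contradicting $u\in D(v)$.

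*False-name-proofness.* If the attacker $v$ is not heavy, no replica is. Otherwise, the sets $D(r)$ of the heavy replicas are disjoint, so it suffices to show that $D(r)\subseteq R\cup(D(v)\setminus\{v\})$.

Let $u\in D(r)\setminus R$. Then $u$ is a successor of $v$. If $u\notin D(v)$, there is a path to $u$ from a node $b$ that is blocking for $v$. Let $b'$ be the first node of this path in the view of $r$. If $b'\ne b$, then $b'$ has a rival in that view. If $b'=b$, it is still heavy or still has a rival. In both cases $b'$ is blocking for $r$, a contradiction.

*Monotonicity.* Compare attaching a new sink to $x$ with attaching it to a successor $y$ of $x$. The view has the same total effort and the same rival counts in both cases. The sink's predecessors in the first case are among its predecessors in the second. So every node that is blocking in the first case is blocking in the second. It follows that the set $D(v)$ in the first case contains the set $D(v)$ in the second. $\blacksquare$

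### Proof of Theorem 6

Take a path $p\to v\to u$ with $t_v=2$ and $t_u=s=1/4$. The diffusion reward of $v$ is at most $\phi/4$.

Let $v$ split into unit-effort replicas, forming the path $p\to r_1\to r_2\to u$. The credits are
$$b_{r_1}=\eta+\lambda+\lambda^2s,\qquad b_{r_2}=\eta+\lambda s,\qquad b_u=\eta s^2.$$
The first is the largest. So $r_1$ receives at least a third of the prize $\phi(1+s)$, which is $5\phi/12>\phi/4$. $\blacksquare$

Counting a player's own effort in her prize does not repair the mechanism. In that variant, as $s\to0$, the honest reward tends to $2\phi$, while the replicas' total tends to
$$\phi+2\phi\,\frac{(\eta+\lambda)^\sigma}{(\eta+\lambda)^\sigma+\eta^\sigma}>2\phi .$$
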